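\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\res}{\operatorname{res}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\prox}{\operatorname{prox}}

\title[Complexity of pseudomonotone mixed variational inequalities]
{Nearly Optimal First-Order Complexity of $h$-Strongly Pseudomonotone Mixed Variational Inequality Problems with a Smooth Convex Term}
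\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\keywords{Mixed variational inequalities; $h$-strong pseudomonotonicity; general monotonicity condition; forward-backward-forward method; acceleration; lower complexity bounds.\\
{\rm 2020} {\it Mathematics Subject Classification}: 47J20; 65K15; 90C33; 90C60}

\begin{abstract}
We consider a mixed variational inequality in a real Hilbert space, with a $\beta$-Lipschitz operator $\TT$ and a convex function $h$ whose gradient is $L$-Lipschitz. Suppose that $\TT$ is $h$-strongly pseudomonotone on the whole space with modulus $\mu$, where $\mu\le\beta\le L$. We show that the dimension-free worst-case number of evaluations of $\TT$ and $\nabla h$ which a deterministic method needs to reach relative accuracy $\varepsilon$ is
\[
\Big(\sqrt{L/\mu}+\beta^{2/3}L^{1/3}/\mu\Big)\log(1/\varepsilon),
\]
up to powers of $1+\log(L/\mu)$. Under the weaker hypothesis that the general monotonicity (Minty) condition holds with modulus $\mu$, the number is $(\sqrt{\beta L}/\mu)\log(1/\varepsilon)$ up to absolute constants, and a forward-backward-forward method attains it. The known order for strongly monotone operators is $(\sqrt{L/\mu}+\beta/\mu)\log(1/\varepsilon)$. Thus the three hypotheses, which give the same rate when the proximal mapping of $h$ is available, have polynomially different costs when it is not.
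\end{abstract}

\maketitle

\section{Introduction}

\noindent Mixed variational inequalities describe equilibria in which a convex cost acts together with a force that need not have a potential. They include convex minimization, saddle point problems and many models from economics and mechanics \cite{BC,FP}. Much of the recent work on them aims at weakening the monotonicity required of the force. This paper determines the computational price of doing so.

\noindent Let $\HH$ be a real Hilbert space, $\CC\subset\HH$ a nonempty closed convex set, $\TT:\HH\to\HH$ a $\beta$-Lipschitz operator and $h$ a convex function. The mixed variational inequality (MVI) asks for $\bar x\in\CC$ such that
\begin{equation}\label{MVI}
\ip{\TT\bar x}{y-\bar x}+h(y)-h(\bar x)\ge0\qquad\forall y\in\CC .
\end{equation}
For $h=0$ this is the classical variational inequality, and for $\TT=0$ it is the minimization of $h$ over $\CC$.

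\noindent A standard method for \eqref{MVI} is the forward-backward-forward iteration of Tseng \cite{Tseng}. Its continuous counterpart is
\begin{equation}\label{FBF}
\begin{cases}
y(t)=\prox_{\lambda h}\big(x(t)-\lambda\TT x(t)\big),\\
\dot x(t)+x(t)=y(t)+\lambda\big[\TT x(t)-\TT y(t)\big],
\end{cases}
\end{equation}
where the proximal mapping is taken over $\CC$. Banert and Bo\c{t} \cite{BB} introduced this system for monotone problems, and Bo\c{t}, Csetnek and Vuong \cite{BCV} studied it for pseudomonotone variational inequalities. Nwakpa, Izuchukwu and Okeke \cite{NIO} applied it to \eqref{MVI}. Their Lyapunov analysis rests on a Minty-type inequality, which they call the general monotonicity condition, and they obtain global exponential stability when $\TT$ is $h$-strongly pseudomonotone.

\noindent Three hypotheses of increasing generality therefore lead to exponential convergence (see Definition \ref{def:mono}): strong monotonicity (SM), $h$-strong pseudomonotonicity (SP), and the strong form (SG) of the general monotonicity condition. If the modulus is $\mu$, Tseng's method reaches relative accuracy $\varepsilon$ in $O((\beta/\mu)\log(1/\varepsilon))$ steps under each of them. By this count, the added generality is free.

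\noindent However, every step solves a convex minimization problem, namely the proximal step. For a function such as a logistic loss, this step must itself be computed from gradients. Suppose that $\nabla h$ is $L$-Lipschitz with $L\ge\beta$, and count evaluations of $\TT$ and $\nabla h$. Treating $\TT+\nabla h$ as one operator costs $O((L/\mu)\log(1/\varepsilon))$ evaluations under all three hypotheses; see Kotsalis, Lan and Li \cite{KLL}. For monotone $\TT$, Chen, Lan and Ouyang \cite{CLO} showed that Nesterov's acceleration can be applied to $h$. Under (SM) this gives the order
\[
\big(\sqrt{L/\mu}+\beta/\mu\big)\log(1/\varepsilon)
\]
(see also \cite{Yuan}), and both terms are necessary \cite{Nesterov,ZHZ}. The sliding method of Lan and Ouyang \cite{LO} even makes the number of gradients of $h$ independent of $\beta$; see \cite{NG} for a recent development. These accelerated methods use monotonicity to compare $\TT$ along one sequence with $h$ along the averages of that sequence. Neither (SP) nor (SG) provides such a comparison directly. To our knowledge, the complexity under these two hypotheses has not been determined before.

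\noindent Our contributions are as follows. Throughout, $0<\mu\le\beta\le L$, the methods are deterministic, and projections onto known sets are not counted.
\begin{itemize}
\item If $\TT$ is $h$-strongly pseudomonotone on $\HH$, we give a method which needs
\begin{equation}\label{mainrate}
\Big(\sqrt{\frac L\mu}+\frac{\beta^{2/3}L^{1/3}}{\mu}\Big)\log\frac1\varepsilon
\end{equation}
evaluations, up to a factor $O\big((1+\log(L/\mu))^2\big)$. For $L\ge\beta^4/\mu^3$ it has the optimal monotone order, with no logarithmic loss (Theorem \ref{thm:SPupper}).
\item In infinite dimension, no method improves on \eqref{mainrate} by more than a factor $O\big((1+\log(L/\mu))^3\big)$, even if only the evaluations of $h$ and $\nabla h$ are counted (Theorem \ref{thm:SPlower}). In particular, the gradient count of sliding methods cannot be attained under (SP).
\item Under (SG), the complexity in infinite dimension is $(\sqrt{\beta L}/\mu)\log(1/\varepsilon)$ up to absolute constants. It is attained by a forward-backward-forward method with a truncated backward step (Theorems \ref{thm:SGupper} and \ref{thm:SGlower}).
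\end{itemize}
For example, if $\beta/\mu=\kappa$ and $L/\mu=\kappa^2$, the three complexities are of order $\kappa$, $\kappa^{4/3}$ and $\kappa^{3/2}$, up to logarithms. Convergence proofs under (SP), including the stability proof in \cite{NIO}, usually use only its consequence (SG). Our results show that no such proof can reach \eqref{mainrate} in general.

\noindent Two ideas lie behind \eqref{mainrate}. The first is that, under (SP), any failure of $\TT$ to be monotone towards a solution is compensated by a bounded multiple of the unit vector in the direction of $\TT+\nabla h$ (Lemma \ref{lem:key}). The second is a construction of pseudomonotone operators from a generalized fractional program, in which convex penalties are switched on one at a time as a budget allows (Lemma \ref{lem:ordered}).

\noindent The remaining tools are borrowed. The accelerated recursion is that of Nesterov \cite{Nesterov} in the form used by Lan \cite{Lan}. The geometry of Lemma \ref{lem:key} recalls the analysis of normalized subgradient steps in \cite[Section 3.2]{Nesterov}. Subproblems on balls combined with a scalar search are used for convex minimization by Carmon et al.\ \cite{Ball}, and accelerated inner loops for extragradient steps by He and Monteiro \cite{HM}. The lower bounds use the resisting oracle of Nemirovski and Yudin \cite{NY} and, as in Guzm\'an and Nemirovski \cite{GN}, a smoothed maximum of affine functions.

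\noindent Section \ref{pre} collects definitions and standard tools. Section \ref{main} contains the two methods and the two lower bounds. Section \ref{ex} gives examples, and Section \ref{concl} records what remains open.

\section{Preliminaries}\label{pre}

\noindent We write $P_X$ for the projection onto a closed convex set $X$, and $\BB(c,d)$ for the closed ball with center $c$ and radius $d$. From now on, $\TT$ is $\beta$-Lipschitz on $\HH$, the function $h:\HH\to\RR$ is convex with $L$-Lipschitz gradient, and $0<\mu\le\beta\le L$. Put
\[
G=\TT+\nabla h,\qquad F(x,y)=\ip{\TT x}{y-x}+h(y)-h(x).
\]
The operator $G$ is $2L$-Lipschitz. The function $F(x,\cdot)$ is convex, vanishes at $x$ and has gradient $Gx$ there. We have
\begin{equation}\label{basic}
F(x,y)\ge\ip{Gx}{y-x},\qquad F(x,y)+F(y,x)=-\ip{\TT x-\TT y}{x-y},
\end{equation}
and \eqref{MVI} has the same solutions as the variational inequality for $G$ on $\CC$.

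\begin{definition}\label{def:mono}
We consider the following conditions with modulus $\mu$.
\begin{enumerate}
\item[(SM)] \emph{Strong monotonicity:} $\ip{\TT x-\TT y}{x-y}\ge\mu\|x-y\|^2$ for all $x,y\in\HH$.
\item[(SP)] \emph{$h$-strong pseudomonotonicity on $\HH$:} for all $x,y\in\HH$,
\[
F(x,y)\ge0\implies F(y,x)\le-\mu\|x-y\|^2 .
\]
\item[(SG)] \emph{Strong general monotonicity:} there is $\bar x\in\CC$ such that
\[
\ip{\TT y}{y-\bar x}+h(y)-h(\bar x)\ge\mu\|y-\bar x\|^2\qquad\forall y\in\CC .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
Assume {\rm(SP)}, and let $Y\subset\HH$ be nonempty, closed and convex. There is a unique $u\in Y$ with $F(u,y)\ge0$ for all $y\in Y$; we call it the solution on $Y$. For all $y\in Y$,
\begin{equation}\label{minty}
F(y,u)\le-\mu\|y-u\|^2
\end{equation}
and
\begin{equation}\label{errorbound}
\tfrac13\res_Y(y)\le\|y-u\|\le\frac{5L}{\mu}\res_Y(y),\qquad\text{where }\ \res_Y(y)=\Big\|y-P_Y\Big(y-\frac{Gy}{2L}\Big)\Big\| .
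\end{equation}
\end{lemma}

\begin{proof}
By \eqref{basic} and (SP), the inequality $\ip{Gx}{y-x}\ge0$ implies $\ip{Gy}{y-x}\ge\mu\|x-y\|^2$. So $G$ is strongly pseudomonotone. A variational inequality with a continuous strongly pseudomonotone operator on a nonempty closed convex subset of a Hilbert space has exactly one solution \cite{KVK}. This gives $u$, and \eqref{minty} follows from (SP).

Let $y^+=P_Y(y-Gy/(2L))$. The map $y\mapsto y^+$ is $2$-Lipschitz and fixes $u$, which gives the first inequality in \eqref{errorbound}. By \eqref{minty} and the characterization of the projection,
\[
\mu\|y^+-u\|^2\le\ip{Gy^+}{y^+-u}\le\ip{Gy^+-Gy+2L(y-y^+)}{y^+-u}\le4L\|y-y^+\|\,\|y^+-u\| .
\]
The triangle inequality now gives the second.
\end{proof}

\begin{remark}
By \eqref{basic} and Lemma \ref{lem:exist}, (SM) implies (SP), and (SP) implies (SG). The point $\bar x$ in (SG) solves \eqref{MVI}: replace $y$ by $\bar x+s(y-\bar x)$, divide by $s$ and let $s\downarrow0$. It is the only solution, because any solution $y$ satisfies $0\le F(y,\bar x)\le-\mu\|y-\bar x\|^2$.
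\end{remark}

\begin{definition}\label{def:method}
A \emph{method} is a deterministic procedure which is given $\CC,\mu,\beta,L$, a point $x_0\in\CC$ and a number $R\ge\|x_0-\bar x\|$, $R>0$. It may make \emph{$\TT$-queries}, which return $\TT x$, and \emph{$h$-queries}, which return $h(x)$ and $\nabla h(x)$. The query points $x\in\HH$ may depend in any way on the earlier answers. All other operations are free. The method has \emph{accuracy $\varepsilon$} on a class of problems if its number of queries is bounded over the class and its output $\hat x$ always satisfies $\|\hat x-\bar x\|\le\varepsilon R$.
\end{definition}

\noindent Translations, and the dilations $(\TT,h)\mapsto(s\TT(\cdot/s),s^2h(\cdot/s))$, preserve $\mu,\beta,L$. In lower bounds with $\CC=\HH$ we may therefore take $x_0=0$ and choose $R$ as we wish.

\begin{definition}\label{def:run}
Let $X$ be closed and convex, $z_0\in X$, $A>0$, and let $n$ be a positive integer with $n^2\ge8LA$. Put $a_k=2Ak/(n(n+1))$, $A_k=a_1+\dots+a_k$, $A_0=0$ and $y_0=z_0$. The \emph{accelerated run} on $X$ from $z_0$, of length $n$ and weight $A$, with forcing terms $g_k\in\HH$, is given for $1\le k\le n$ by
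\[
p_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\quad
z_k=P_X\big(z_{k-1}-a_k(\nabla h(p_k)+g_k)\big),\quad
y_k=\frac{A_{k-1}y_{k-1}+a_kz_k}{A_k}.
\]
Note that $A_n=A$, $y_n=A^{-1}\sum_ka_kz_k\in X$ and $\sum_ka_k^2\le2A^2/n$.
\end{definition}

\begin{lemma}[cf.\ \cite{Lan}]\label{lem:run}
For every $u\in X$, an accelerated run satisfies
\[
A\big(h(y_n)-h(u)\big)+\sum_{k=1}^na_k\ip{g_k}{z_k-u}+\frac14\sum_{k=1}^n\|z_k-z_{k-1}\|^2\le\frac12\|z_0-u\|^2-\frac12\|z_n-u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $y_k-p_k=(a_k/A_k)(z_k-z_{k-1})$ and $La_k^2/A_k\le4LA/n^2\le1/2$. The descent lemma at $p_k$ and the convexity of $h$ give
\[
A_kh(y_k)\le A_{k-1}h(y_{k-1})+a_kh(u)+a_k\ip{\nabla h(p_k)}{z_k-u}+\tfrac14\|z_k-z_{k-1}\|^2 .
\]
The characterization of the projection gives
\[
2a_k\ip{\nabla h(p_k)+g_k}{z_k-u}\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2 .
\]
Combine the two inequalities and sum over $k$.
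\end{proof}

\begin{lemma}[resisting oracle, cf.\ \cite{NY}]\label{lem:resist}
Let $\dim\HH=\infty$, let $J$ be an at most countable set, and let $J_0\subset\dots\subset J_n$ be finite subsets of $J$. Suppose that each orthonormal family $U=(u_j)_{j\in J}$ defines a problem $(\TT_U,h_U)$, and that the following hold whenever $x\perp u_j$ for all $j\notin J_k$:
\begin{enumerate}
\item[(i)] $\TT_Ux$ is determined by $x$ and $(u_j)_{j\in J_k}$;
\item[(ii)] if $k<n$, then $h_U(x)$ and $\nabla h_U(x)$ are determined by $x$ and $(u_j)_{j\in J_{k+1}}$.
\end{enumerate}
If a method makes at most $n$ $h$-queries and boundedly many $\TT$-queries on these problems, then for some $U$ its output is orthogonal to $u_j$ for all $j\notin J_n$.
\end{lemma}

\begin{proof}
We choose $U$ while the method runs, starting with arbitrary orthonormal vectors for $J_0$. After $k$ $h$-queries, the vectors indexed by $J_k$ have been chosen, and $\TT$-queries are answered by (i). At the next $h$-query, we choose orthonormal vectors for $J_{k+1}\setminus J_k$, orthogonal to the vectors already chosen and to all query points so far, including the present one. We then answer by (ii).

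At any moment the family can be completed by vectors orthogonal to the finitely many vectors seen so far, and the completed problem agrees with all answers given. Hence the method stops within its bounds. We finally complete the family by vectors that are also orthogonal to the output.
\end{proof}

\section{Main Results}\label{main}

\noindent We first settle the complexity under (SG), where the forward-backward-forward scheme is optimal. We then show how much more can be achieved under (SP).

\begin{assup}\label{ASS}
The following hold throughout this section:
\begin{enumerate}
\item[(C$_1$)] $\CC\subset\HH$ is nonempty, closed and convex;
\item[(C$_2$)] $\TT:\HH\to\HH$ is $\beta$-Lipschitz;
\item[(C$_3$)] $h:\HH\to\RR$ is convex and $\nabla h$ is $L$-Lipschitz;
\item[(C$_4$)] $0<\mu\le\beta\le L$ and $0<\varepsilon\le1/3$.
\end{enumerate}
\end{assup}

\noindent All constants in the $O$-notation are absolute. We write
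\[
\ell=1+\log\frac L\mu,\qquad Q=\frac{\beta^{2/3}L^{1/3}}{\mu}.
\]

\subsection{The strong general monotonicity condition}\mbox{}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Forward-backward-forward method with a truncated backward step.
\smallskip\hrule

\noindent Put $\lambda=1/(2\beta)$ and $n=\lceil2\sqrt{L/\beta}\,\rceil$. Given $x_i\in\CC$, perform the accelerated run on $\CC$ from $x_i$, of length $n$ and weight $\lambda$, with $g_k=\TT x_i+(z_k-x_i)/\lambda$. Explicitly,
\[
z_k=P_\CC\Big(\frac{\lambda z_{k-1}+a_kx_i-\lambda a_k(\nabla h(p_k)+\TT x_i)}{\lambda+a_k}\Big).
\]
Then set
\[
x_{i+1}=P_\CC\Big(\tfrac12z_n+\tfrac12\big(y_n+\lambda[\TT x_i-\TT y_n]\big)\Big).
\]
\hrule\medskip

\begin{theorem}\label{thm:SGupper}
Under Assumptions \ref{ASS} and {\rm(SG)}, Algorithm 1 satisfies
\[
\|x_{i+1}-\bar x\|^2\le\Big(1-\frac{3\mu}{16\beta}\Big)\|x_i-\bar x\|^2 .
\]
It reaches accuracy $\varepsilon$ with $O\big(\frac\beta\mu\log\frac1\varepsilon\big)$ $\TT$-queries and $O\big(\frac{\sqrt{\beta L}}{\mu}\log\frac1\varepsilon\big)$ $h$-queries.
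\end{theorem}

\begin{proof}
Write $x=x_i$, $y=y_n$, $z=z_n$ and $y'=y+\lambda(\TT x-\TT y)$. The function $v\mapsto\ip{v-x}{v-\bar x}$ is convex, so
\[
2\sum_k\frac{a_k}{\lambda}\ip{z_k-x}{z_k-\bar x}\ge\|y-x\|^2+\|y-\bar x\|^2-\|x-\bar x\|^2 .
\]
Lemma \ref{lem:run} therefore yields
\begin{equation}\label{inexact}
2\lambda\big[h(y)-h(\bar x)+\ip{\TT x}{y-\bar x}\big]\le2\|x-\bar x\|^2-\|z-\bar x\|^2-\|y-\bar x\|^2-\|y-x\|^2 .
\end{equation}
We add the identity
\[
2\lambda\ip{\TT y-\TT x}{y-\bar x}=\|y-\bar x\|^2-\|y'-\bar x\|^2+\lambda^2\|\TT y-\TT x\|^2
\]
and use (SG) at $y$, together with $\lambda\beta=1/2$. This gives
\[
\|z-\bar x\|^2+\|y'-\bar x\|^2\le2\|x-\bar x\|^2-\frac34\|y-x\|^2-\frac\mu\beta\|y-\bar x\|^2\le\Big(2-\frac{3\mu}{8\beta}\Big)\|x-\bar x\|^2 .
\]
The left-hand side is at least $2\|x_{i+1}-\bar x\|^2$. Each iteration makes two $\TT$-queries and at most $3\sqrt{L/\beta}$ $h$-queries.
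\end{proof}

\begin{remark}
If $y$ is the exact proximal point in \eqref{FBF}, then \eqref{inexact} holds with $z=x$. The same computation gives $\|y'-\bar x\|^2\le(1-\frac{3\mu}{8\beta})\|x-\bar x\|^2$. This is the rate of Tseng's method quoted in the introduction.
\end{remark}

\begin{theorem}\label{thm:SGlower}
Let $\dim\HH=\infty$ and $\CC=\HH$. A method with accuracy $\varepsilon$ on all problems satisfying Assumptions \ref{ASS} and {\rm(SG)} makes, in the worst case, at least
\[
\frac{\sqrt{\beta L}}{60\,\mu}\log\frac1\varepsilon
\]
$h$-queries, whatever its number of $\TT$-queries.
\end{theorem}

\begin{proof}
Let $(u_j)_{j\ge1}$ be orthonormal, and identify its closed span with the space of square summable sequences. On this span let $S$ be the backward shift, $(Sx)_j=x_{j+1}$, and let $D=I-S$, which is monotone. Put
\[
w=\sqrt{L/\beta},\qquad c=\sqrt{\beta L}/12,\qquad K=cD(I+wD)^{-1}.
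\]
Extend $D$ and $K$ by zero on the orthogonal complement, and define
\[
\TT=\mu I-K,\qquad h(x)=\frac L4\big(\ip{Dx}{x}-\ip{u_1}{x}\big).
\]
Then $h$ is convex and $\nabla h$ is $L$-Lipschitz. On the span, $K=\frac{\beta}{24}(I-V)$, where $V=2(I+wD)^{-1}-I$ is nonexpansive. Hence the norm of $\TT$ there is at most $|\mu-\beta/24|+\beta/24\le\beta$. On the complement it is $\mu\le\beta$.

\emph{The solution.} By the intermediate value theorem, there is $t\in(0,1)$ with
\begin{equation}\label{root}
\frac{c(1-t)}{1+w(1-t)}+\frac L4\,\frac{(1-t)^2}{t}=\mu .
\end{equation}
Let $\bar x=\sum_jt^ju_j$. Then $D\bar x=(1-t)\bar x$ and $(D+D^*)\bar x=u_1-t^{-1}(1-t)^2\bar x$. So \eqref{root} says that $G\bar x=0$.

\emph{Condition {\rm(SG)}.} On the span, $K$ is a norm convergent power series in $S$, and
\[
\ip{S^kx}{x}=\frac1{2\pi}\int_0^{2\pi}\cos(k\phi)\Big|\sum_jx_je^{\mathrm ij\phi}\Big|^2d\phi .
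\]
The number $\delta=1-e^{\mathrm i\phi}$ satisfies $|\delta|^2=2\operatorname{Re}\delta$ and $|1+w\delta|\ge1$. Since $w\ge1$,
\[
\operatorname{Re}\frac{c\delta}{1+w\delta}=\frac{c(1+2w)\operatorname{Re}\delta}{|1+w\delta|^2}\le3cw\operatorname{Re}\delta=\frac L4\operatorname{Re}\delta .
\]
Thus $\ip{Kv}{v}\le\frac L4\ip{Dv}{v}$ for all $v\in\HH$. With $v=y-\bar x$ and $\TT\bar x=-\nabla h(\bar x)$, we obtain
\[
\ip{\TT y}{y-\bar x}+h(y)-h(\bar x)=\mu\|v\|^2-\ip{Kv}{v}+\frac L4\ip{Dv}{v}\ge\mu\|v\|^2 .
\]

\emph{The number of queries.} The operator $K$ preserves $\spn\{u_1,\dots,u_k\}$, and $\nabla h$ maps this space into $\spn\{u_1,\dots,u_{k+1}\}$. So Lemma \ref{lem:resist} applies with $J_k=\{1,\dots,k\}$. With $R=\|\bar x\|$, a method making at most $n$ $h$-queries has error at least $t^nR$ on one of these problems. Therefore $n\log(1/t)\ge\log(1/\varepsilon)$.

By \eqref{root},
\begin{equation}\label{logt}
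\log\frac1t\le\frac{1-t}{\sqrt t}\le2\sqrt{\frac\mu L}\le2 ,
\end{equation}
and in particular $\sqrt t\ge\sqrt2-1$. If $\mu>\beta/24$, then \eqref{logt} gives $\log(1/t)\le10\mu/\sqrt{\beta L}$. If $\mu\le\beta/24$, then $\mu w\le c/2$, and the first term of \eqref{root} gives $1-t\le2\mu/c$. In this case $\log(1/t)\le(1-t)/\sqrt t\le60\mu/\sqrt{\beta L}$.
\end{proof}

\begin{remark}\label{rem:nesterov}
With $c=0$ we have $\TT=\mu I$, which satisfies (SM), and the problem is Nesterov's classical example \cite{Nesterov}. Estimate \eqref{logt} remains valid. Hence at least $\frac12\sqrt{L/\mu}\,\log(1/\varepsilon)$ $h$-queries are needed under (SM), and so also under (SP).
\end{remark}

\subsection{A faster method under $h$-strong pseudomonotonicity}

Let $\widehat Gz=Gz/\|Gz\|$ if $Gz\ne0$, and $\widehat Gz=0$ otherwise. In this subsection we use the parameters
\[
\gamma=\max\{\mu,\ \beta^{4/3}L^{-1/3}\},\qquad\chi=\frac\mu\gamma,\qquad n=\Big\lceil10^4\sqrt{L/\gamma}\,\Big\rceil,\qquad j_*=\Big\lceil\log_2\frac{120L}{\mu\chi}\Big\rceil .
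\]
They satisfy
\begin{equation}\label{gamma}
\mu\le\gamma\le\beta,\qquad\frac{\beta^2}{\gamma^2}\le\sqrt{\frac L\gamma},\qquad\frac1\chi\sqrt{\frac L\gamma}=\max\Big\{\sqrt{\frac L\mu},\ Q\Big\}.
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2.} Accelerated method with a normalized correction.
\smallskip\hrule

\noindent$\mathrm{Halve}(Y,z_0,r)$. Perform the accelerated run on $Y\cap\BB(z_0,r)$ from $z_0\in Y$, of length $n$ and weight $4/\gamma$, with
\[
g_k=\TT z_{k-1}+6\beta r\,\widehat Gz_{k-1}.
\]
Return $y_n$.

\noindent$\mathrm{Trial}(c,\rho,d)$. Let $Y=\CC\cap\BB(c,d)$ and $w_0=c$. For $0\le j<j_*$, compute $w_{j+1}=\mathrm{Halve}(Y,w_j,2^{-j}\rho)$. The \emph{point} of the trial is $w_{j_*}$. The trial is \emph{accepted} if $\res_Y(w_{j_*})\le\mu\chi\rho/(40L)$.

\noindent$\mathrm{Step}(c,\rho)$. If $\mathrm{Trial}(c,\rho,\sqrt\chi\rho)$ is accepted, return its point. Otherwise set $d_-=0$ and $d_+=\sqrt\chi\rho$, and store $c$. While $d_+^2-d_-^2>(\chi\rho/8)^2$, perform $\mathrm{Trial}(c,\rho,d)$ with $d^2=(d_-^2+d_+^2)/2$. If it is accepted, set $d_-=d$ and store its point; if not, set $d_+=d$. When the loop ends, return the last stored point.

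\noindent\emph{Main iteration.} $x_{i+1}=\mathrm{Step}\big(x_i,(1-\chi/4)^iR\big)$.
\smallskip\hrule\medskip

\noindent The next lemma explains the correction term. It applies (SP) to a pair of points neither of which need be a solution.

\begin{lemma}\label{lem:key}
Assume {\rm(SP)}, and let $z,u\in\HH$ satisfy $F(z,u)\le0$. Then $\delta:=\ip{\widehat Gz}{z-u}\ge0$ and
\[
\ip{\TT z-\TT u}{z-u}+3\beta\|z-u\|\,\delta\ge\mu\|z-u\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{basic}, $\ip{Gz}{u-z}\le0$, so $0\le\delta\le\|z-u\|$. Put $u_s=u+s\widehat Gz$. Since $\ip{Gz}{u_\delta-z}=0$, we have $F(z,u_\delta)\ge0\ge F(z,u_0)$. Choose $s\in[0,\delta]$ with $F(z,u_s)=0$. For this pair, (SP) and \eqref{basic} give
\[
\ip{\TT z-\TT u_s}{z-u_s}=-F(u_s,z)\ge\mu\|z-u_s\|^2 .
\]
Moreover, $\|z-u_s\|^2=\|z-u\|^2-2s\delta+s^2$ lies between $\|z-u\|^2-\delta^2$ and $\|z-u\|^2$. Therefore
\begin{align*}
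\ip{\TT z-\TT u}{z-u}&=\ip{\TT z-\TT u_s}{z-u_s}+\ip{\TT u_s-\TT u}{z-u_s}+\ip{\TT z-\TT u}{u_s-u}\\
&\ge\mu\|z-u\|^2-\mu\delta^2-2\beta\delta\|z-u\| .
\end{align*}
Finally, $\mu\delta^2\le\beta\delta\|z-u\|$. The argument includes the case $Gz=0$, in which $s=\delta=0$.
\end{proof}

\begin{lemma}\label{lem:halve}
Assume {\rm(SP)}. Let $u$ be the solution on a closed convex set $Y$, and suppose that
\begin{equation}\label{growth}
F(u,y)\ge(\gamma-\mu)\|y-u\|^2\qquad\forall y\in Y .
\end{equation}
If $z_0\in Y$ and $\|z_0-u\|\le r$, then $\|\mathrm{Halve}(Y,z_0,r)-u\|\le r/2$.
\end{lemma}

\begin{proof}
The set $Y\cap\BB(z_0,r)$ contains $u$ and all the $z_k$. So $\|z_k-u\|\le2r$, and $F(z_k,u)\le0$ by \eqref{minty}. Lemma \ref{lem:key} and (C$_2$) give
\[
\ip{g_k-\TT u}{z_{k-1}-u}\ge\mu\|z_{k-1}-u\|^2,\qquad\|g_k-\TT u\|\le8\beta r .
\]
Write $\Delta_k=\|z_k-z_{k-1}\|$. Since $\|z_{k-1}-u\|^2\ge\|z_k-u\|^2-4r\Delta_k$ and $\mu\le\beta$, it follows that
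\[
\ip{g_k}{z_k-u}\ge\ip{\TT u}{z_k-u}+\mu\|z_k-u\|^2-12\beta r\Delta_k .
\]
We insert this into Lemma \ref{lem:run} and use $12\beta ra_k\Delta_k\le\frac14\Delta_k^2+144\beta^2r^2a_k^2$. By Jensen's inequality,
\[
A\big[F(u,y_n)+\mu\|y_n-u\|^2\big]\le\frac{r^2}2+\frac{288\beta^2r^2A^2}{n}.
\]
Here $A=4/\gamma$, and $n\ge10^4\beta^2/\gamma^2$ by \eqref{gamma}. With \eqref{growth}, we conclude that
\[
\|y_n-u\|^2\le\frac{r^2}{8}+\frac{1152\beta^2r^2}{\gamma^2n}\le\frac{r^2}4 .\qedhere
\]
\end{proof}

\noindent When $\gamma>\mu$, condition \eqref{growth} has to be created. Adding a multiple of the identity to $\TT$ may destroy pseudomonotonicity. Restricting the problem to a ball does not, and the curvature of the ball supplies the growth.

\begin{lemma}\label{lem:balls}
Assume {\rm(SP)} and let $c\in\CC$. For $d\ge0$, let $u_d$ be the solution on $Y_d=\CC\cap\BB(c,d)$. For each $d>0$ there is $\nu_d\ge0$ such that
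\begin{enumerate}
\item[(i)] $F(u_d,y)\ge\nu_d\|y-u_d\|^2$ for all $y\in Y_d$;
\item[(ii)] $(\nu_d+\mu)\|u_d-\bar x\|^2\le\nu_d\big(\|c-\bar x\|^2-d^2\big)$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] $\|u_d-u_{d'}\|^2\le d'^2-d^2$ whenever $0\le d\le d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d>0$. Since $c\in\CC$ is an interior point of the ball, the normal cone to $Y_d$ is the sum of the normal cones to $\CC$ and to the ball \cite{BC}. So there is $\nu_d\ge0$, equal to zero unless $\|u_d-c\|=d$, such that $\ip{Gu_d+2\nu_d(u_d-c)}{y-u_d}\ge0$ for all $y\in\CC$. By \eqref{basic},
\begin{equation}\label{mult}
F(u_d,y)\ge2\nu_d\ip{c-u_d}{y-u_d}=\nu_d\big(\|y-u_d\|^2+d^2-\|y-c\|^2\big)\qquad\forall y\in\CC .
\end{equation}
This proves (i). If $y=\bar x$ or $y=u_{d'}$, then $y$ is the solution on a set containing $u_d$, so $F(u_d,y)\le-\mu\|y-u_d\|^2$ by \eqref{minty}. Together with \eqref{mult}, this proves (ii) and (iii) for $d>0$. For $d=0$, (iii) holds because $u_0=c$.
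\end{proof}

\begin{theorem}\label{thm:SPupper}
Under Assumptions \ref{ASS} and {\rm(SP)}, Algorithm 2 satisfies $\|x_i-\bar x\|\le(1-\chi/4)^iR$. It reaches accuracy $\varepsilon$ with
\[
O\bigg(\ell^2\Big(\sqrt{\frac L\mu}+\frac{\beta^{2/3}L^{1/3}}{\mu}\Big)\log\frac1\varepsilon\bigg)
\]
queries in total. If $L\ge\beta^4/\mu^3$, the simpler iteration $x_{i+1}=\mathrm{Halve}(\CC,x_i,2^{-i}R)$ reaches accuracy $\varepsilon$ with $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ queries.
\end{theorem}

\begin{proof}
Let $c\in\CC$ with $\|c-\bar x\|\le\rho$. Call $d\in(0,\sqrt\chi\rho]$ \emph{good} if $d=\sqrt\chi\rho$ or $\nu_d<\gamma-\mu$. In the second case $\nu_d/(\nu_d+\mu)\le1-\chi$. In both cases, Lemma \ref{lem:balls}(ii) gives
\begin{equation}\label{good}
\|u_d-\bar x\|\le\sqrt{1-\chi}\,\rho\le(1-\chi/2)\rho .
\end{equation}

By \eqref{errorbound}, the point of an accepted trial lies within $\chi\rho/8$ of $u_d$. On the other hand, the radius of a rejected trial is good. Indeed, if $\nu_d\ge\gamma-\mu$, then \eqref{growth} holds on $Y_d$ by Lemma \ref{lem:balls}(i). Since $\|c-u_d\|\le\rho$, Lemma \ref{lem:halve} gives $\|w_{j_*}-u_d\|\le2^{-j_*}\rho$. By \eqref{errorbound}, the residual is then at most $3\cdot2^{-j_*}\rho\le\mu\chi\rho/(40L)$, and the trial is accepted.

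If the first trial is accepted, $\mathrm{Step}(c,\rho)$ lies within $\chi\rho/8$ of $u_d$ for the good radius $d=\sqrt\chi\rho$. Otherwise, throughout the bisection, $d_+$ is good and the stored point lies within $\chi\rho/8$ of $u_{d_-}$. At the end, $\|u_{d_-}-u_{d_+}\|\le\chi\rho/8$ by Lemma \ref{lem:balls}(iii). (No monotonicity of $d\mapsto\nu_d$ is needed.) In either case, \eqref{good} gives
\[
\|\mathrm{Step}(c,\rho)-\bar x\|\le(1-\chi/4)\rho .
\]
The returned point belongs to $\CC$, so the first claim follows by induction.

One call of $\mathrm{Halve}$ makes $3n$ queries. One call of $\mathrm{Step}$ makes at most $1+\lceil\log_2(64/\chi)\rceil$ trials, each with $3nj_*+2$ queries. Since $1/\chi\le L/\mu$, this is $O(\ell^2\sqrt{L/\gamma})$ queries. Accuracy $\varepsilon$ is reached after $\lceil(4/\chi)\log(1/\varepsilon)\rceil$ calls, and \eqref{gamma} gives the stated total.

If $L\ge\beta^4/\mu^3$, then $\gamma=\mu$. Condition \eqref{growth} then holds on $Y=\CC$, and Lemma \ref{lem:halve} applies directly.
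\end{proof}

\subsection{A lower bound under $h$-strong pseudomonotonicity}

We now show that the term $Q$ cannot be avoided. The first step is a general way of producing operators that satisfy (SP).

\begin{lemma}\label{lem:ordered}
Let $m>0$ and $b\in\RR$, and let $\varphi_1,\dots,\varphi_M:\HH\to(0,\infty)$ be convex and differentiable. Define
\begin{gather}
B_\iota(x)=b-h(x)-\frac m2\|x\|^2-\sum_{\iota'<\iota}\varphi_{\iota'}(x),\qquad t_\iota(x)=P_{[0,1]}\Big(\frac{B_\iota(x)}{\varphi_\iota(x)}\Big),\notag\\
\TT x=mx+\sum_{\iota=1}^Mt_\iota(x)\nabla\varphi_\iota(x).\label{defT}
\end{gather}
Then $\TT$ satisfies the implication {\rm(SP)} with modulus $m/2$.
\end{lemma}

\begin{proof}
For $\tau\in\RR$, put
\[
\Psi_\tau(y)=h(y)+\frac m2\|y\|^2-b+\sum_{\iota=1}^MP_{[0,1]}(\tau-\iota+1)\,\varphi_\iota(y)+\min\{\tau,0\}+\max\{\tau-M,0\}.
\]
For fixed $y$, this is continuous and strictly increasing in $\tau$, with range $\RR$. Let $\tau(y)$ be its zero. Considering the cases $\tau(y)\le0$, $\tau(y)\in[k-1,k]$ with $1\le k\le M$, and $\tau(y)\ge M$, we see that $P_{[0,1]}(\tau(y)-\iota+1)=t_\iota(y)$ for every $\iota$.

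The function $\Psi_{\tau(x)}-h$ is thus $m$-strongly convex with gradient $\TT x$ at $x$. Since $\Psi_{\tau(x)}(x)=0$,
\begin{equation}\label{level}
F(x,y)+\frac m2\|x-y\|^2\le\Psi_{\tau(x)}(y)\qquad\forall x,y\in\HH .
\end{equation}
If $F(x,y)\ge0$, then \eqref{level} gives $\tau(y)\le\tau(x)$, and so $\Psi_{\tau(y)}(x)\le0$. Now apply \eqref{level} with $x$ and $y$ interchanged.
\end{proof}

\noindent\textbf{One block.} Fix a real number $W\ge1$ and an integer $N\ge W$, and let $q=1-1/W$. In $\RR^{N+1}$, with standard basis $e_0,\dots,e_N$, define
\[
v_1=\frac{e_0}{\sqrt W},\qquad v_{j+1}=qv_j+\frac{e_j}{W}\quad(1\le j\le N),\qquad p=\sqrt We_0+e_1+\dots+e_N .
\]
Thus $\ip{v_j}{\xi}$ is a moving average of the coordinates of $\xi$ that precede the $j$th. Let $\omega_j=1$ for $j\le N$, and $\omega_{N+1}=W$. Then
\begin{equation}\label{vj}
v_j\in\spn\{e_0,\dots,e_{j-1}\},\qquad\|v_j\|^2\le\frac1W,\qquad\ip{v_j}{p}=1,\qquad\sum_{j=1}^{N+1}\omega_jv_j=p .
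\end{equation}
The first three relations follow by induction. The last follows by summing $v_j=e_j+W(v_j-v_{j+1})$ over $j\le N$.

\noindent Let $\Lambda>0$ be the solution of $(N+W)e^{2-\Lambda}(1+\Lambda/2)=1$, and put $m=e^{2-\Lambda}/\Lambda$. The left-hand side is decreasing in $\Lambda$ and exceeds $1$ at $\Lambda=2$. Also $1+\Lambda/2\le e^{\Lambda/2}$ and $1/m=(N+W)(\Lambda+\Lambda^2/2)$. Hence
\begin{equation}\label{Lambda}
2<\Lambda\le4+2\log(2N),\qquad\frac1{2N\Lambda^2}\le m\le\frac1{8W}.
\end{equation}
For $\xi\in\RR^{N+1}$, define
\begin{gather*}
f_0(\xi)=\max\Big\{0,\ \max_{1\le j\le N}\big(\ip{v_j-e_j}{\xi}-1\big)\Big\},\qquad f(\xi)=\min_\zeta\Big\{f_0(\zeta)+\frac{5W}2\|\xi-\zeta\|^2\Big\},\\
\alpha_j(\xi)=\omega_je^{2-\ip{v_j}{\xi}},\qquad g(\xi)=\frac m2\|\xi\|^2+\sum_{j=1}^{N+1}\alpha_j(\xi).
\end{gather*}

\begin{lemma}\label{lem:block}
These functions have the following properties.
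\begin{enumerate}
\item[(i)] $f$ is convex and nonnegative, $\nabla f$ is $5W$-Lipschitz, and $\|\nabla f\|\le\sqrt2$. Both $f$ and $\nabla f$ vanish at $0$ and on $\BB(\Lambda p,1/\sqrt2)$.
\item[(ii)] If $1\le k\le N$ and $\xi\in\spn\{e_0,\dots,e_{k-1}\}$, then $\nabla f(\xi)\in\spn\{e_0,\dots,e_k\}$ and $f(\xi)+\alpha_k(\xi)\ge9/5$.
\item[(iii)] $g$ attains its minimum value $1$ at $\Lambda p$. If $g(\xi)<2$, then $\|\nabla g(\xi)\|^2\le6(g(\xi)-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\eta=1/(5W)$. The function $f$ is the Moreau envelope of $f_0$ with parameter $\eta$, and $f_0$ is $\sqrt2$-Lipschitz by \eqref{vj}. By the standard properties of the envelope \cite{BC}, $f$ is convex, $\nabla f$ is $(1/\eta)$-Lipschitz and $f_0-\eta\le f\le f_0$. Moreover, the minimizing $\zeta$ satisfies $\nabla f(\xi)=(\xi-\zeta)/\eta\in\partial f_0(\zeta)$. Since $\ip{v_j-e_j}{p}=0$, the function $f_0$ vanishes at $0$ and on $\BB(\Lambda p,1/\sqrt2)$. These points therefore minimize $f\ge0$.

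(ii) Put $\sigma=\ip{v_k}{\xi}$. For $k\le j\le N$, the $j$th affine piece of $f_0$ has the value $q^{j-k}\sigma-1$ at $\xi$. Let $j>k$. If $\sigma\ge1$, this value is at least $1/W$ below that of the $k$th piece. If $\sigma<1$, it is at least $1/W$ below $0$. Since $\|\xi-\zeta\|\le\sqrt2\eta$, each piece changes by at most $2\eta$ between $\xi$ and $\zeta$. As $4\eta<1/W$, no piece with $j>k$ is active at $\zeta$. This proves the first claim. For the second, $f(\xi)\ge\sigma-1-\eta\ge\sigma-6/5$ and $\alpha_k(\xi)=e^{2-\sigma}\ge3-\sigma$.

(iii) By \eqref{vj}, $\nabla g(\Lambda p)=(m\Lambda-e^{2-\Lambda})p=0$. Since $\|p\|^2=\sum_j\omega_j=N+W$, the choice of $\Lambda$ gives $g(\Lambda p)=1$. On the set $\{g\le2\}$ we have $\|\nabla^2g\|\le m+2/W\le3$. Let $g(\xi)<2$ and $0\le s\le1/3$. As long as the segment from $\xi$ to $\xi-s\nabla g(\xi)$ stays in this set,
\[
g(\xi-s\nabla g(\xi))\le g(\xi)-\big(s-\tfrac32s^2\big)\|\nabla g(\xi)\|^2<2 .
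\]
By continuity, this holds up to $s=1/3$. Since $g\ge1$, the claim follows.
\end{proof}

\noindent\textbf{The problem.} We place blocks of geometrically decreasing size one after another. Put
\[
\theta=\sqrt{m/8}\le\frac18,\qquad b=\sum_{i\ge0}\theta^{2i}\le\frac32 .
\]
Fix an integer $I\ge0$ and an orthonormal family $(u_{ij})$ in $\HH$, with $0\le i\le I$ and $0\le j\le N$. Let $U_i:\RR^{N+1}\to\HH$ be the linear isometry with $U_ie_j=u_{ij}$. For $x\in\HH$ write $\xi_i=\theta^{-i}U_i^*x$, and define
\begin{equation}\label{hard}
h(x)=\sum_{i=0}^I\theta^{2i}f(\xi_i),\qquad\varphi_{ij}(x)=\theta^{2i}\alpha_j(\xi_i)\quad(0\le i\le I,\ 1\le j\le N+1).
\end{equation}
Order the pairs $(i,j)$ lexicographically, and let $\TT$ be given by \eqref{defT}.

\begin{lemma}\label{lem:constants}
The function $h$ in \eqref{hard} is convex with $5W$-Lipschitz gradient. The operator $\TT$ is $(11/\sqrt W)$-Lipschitz and satisfies {\rm(SP)} with modulus $m/2$. The solution on $\HH$ is
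\[
\bar x=\Lambda\sum_{i=0}^I\theta^iU_ip .
\]
\end{lemma}

\begin{proof}
The claim on $h$ follows from Lemma \ref{lem:block}(i), because the blocks are orthogonal. Condition (SP) is Lemma \ref{lem:ordered}.

Let $x'$ be the component of $x$ orthogonal to the ranges of $U_0,\dots,U_{i-1}$. Since $b-\sum_{l<i}\theta^{2l}=b\theta^{2i}$, we have
\begin{equation}\label{budget}
B_{ik}(x)=b\theta^{2i}-\sum_{l<i}\theta^{2l}\big(g(\xi_l)-1\big)-h(x)-\frac m2\|x'\|^2-\theta^{2i}\sum_{j<k}\alpha_j(\xi_i).
\end{equation}
All the subtracted terms are nonnegative. We also use \eqref{budget} for $(i,k)=(I+1,1)$, where it represents $B_{I,N+1}-\varphi_{I,N+1}$.

At $\bar x$, every $\xi_l$ equals $\Lambda p$, so $B_{I+1,1}(\bar x)>0$ and all the coefficients $t_{ij}(\bar x)$ equal $1$. Hence $G\bar x=\sum_i\theta^iU_i\nabla(g+f)(\Lambda p)=0$.

It remains to prove the Lipschitz bound. The space $\HH$ is covered by the finitely many closed sets
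\[
Z_-=\{B_{01}\le0\},\qquad Z_{ik}=\{0\le B_{ik}\le\varphi_{ik}\},\qquad Z_+=\{B_{I+1,1}\ge0\}.
\]
On $Z_-$ we have $\TT x=mx$. Since $\nabla\varphi_{ik}=-\theta^{-i}\varphi_{ik}U_iv_k$, on $Z_{ik}$ we have
\begin{equation}\label{piece}
\TT x=mx+\sum_{(l,j)<(i,k)}\nabla\varphi_{lj}(x)-\theta^{-i}B_{ik}(x)\,U_iv_k .
\end{equation}
On $Z_+$ the same formula holds with $(i,k)=(I+1,1)$ and without the last term. Each of these formulas defines a $C^1$ map on $\HH$. We bound its derivative at the points of the corresponding set.

Let $B_{ik}(x)\ge0$. Then the subtracted terms in \eqref{budget} add up to at most $b\theta^{2i}$. For $l<i$ this gives $g(\xi_l)-1\le b\theta^2\le m/4$. Thus $g(\xi_l)<2$ and, by strong convexity, $\|\xi_l-\Lambda p\|^2\le1/2$. In particular,
\begin{equation}\label{flat}
\nabla f(\xi_l)=0\qquad(l<i).
\end{equation}
In every block $l$, the numbers $\alpha_j(\xi_l)$ with $(l,j)<(i,k)$ add up to at most $2$. The derivative of the sum in \eqref{piece} is block diagonal, with blocks $\sum_j\alpha_j(\xi_l)v_jv_j^{\top}$. By \eqref{vj}, its norm is at most $2/W$.

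For $i\le I$, we now bound the gradients of the four subtracted terms in \eqref{budget}.
\begin{itemize}
\item By Lemma \ref{lem:block}(iii), the first has squared norm $\sum_{l<i}\theta^{2l}\|\nabla g(\xi_l)\|^2\le6b\theta^{2i}$.
\item By \eqref{flat}, $\|\nabla h(x)\|^2\le2\sum_{l\ge i}\theta^{2l}\le2b\theta^{2i}$.
\item The third satisfies $\|mx'\|^2\le2mb\theta^{2i}$.
\item The fourth has norm at most $\theta^i\sum_{j<k}\alpha_j(\xi_i)\|v_j\|\le b\theta^i$.
\end{itemize}
Since $b\le3/2$ and $m\le1/8$, we get $\|\nabla B_{ik}(x)\|\le8\theta^i$. So on each of the closed sets, the derivative of the corresponding $C^1$ map has norm at most
\[
m+\frac2W+\frac8{\sqrt W}\le\frac{11}{\sqrt W}.
\]
Every point $y$ close enough to a given $x$ lies in one of the closed sets that contain $x$. Hence
\[
\limsup_{y\to x}\frac{\|\TT y-\TT x\|}{\|y-x\|}\le\frac{11}{\sqrt W}\qquad\forall x\in\HH .
\]
Applying this along segments gives the Lipschitz bound.
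\end{proof}

\begin{lemma}\label{lem:chain}
Let $\dim\HH=\infty$ and $\CC=\HH$, and let $I$ be the largest integer with $\theta^I\ge3\varepsilon$. A method with accuracy $\varepsilon$ on all the problems \eqref{hard}, with $x_0=0$ and $R=\|\bar x\|$, makes in the worst case at least
\[
\frac{N\log(1/\varepsilon)}{4\log(1/\theta)}
\]
$h$-queries.
\end{lemma}

\begin{proof}
For $0\le i\le I$ and $1\le k\le N$, let $J_{iN+k-1}$ consist of the indices of all vectors in the blocks $0,\dots,i-1$, together with those of $u_{i0},\dots,u_{i,k-1}$. Suppose that $x$ is orthogonal to all other vectors of the family. Then $\xi_i\in\spn\{e_0,\dots,e_{k-1}\}$, and $\xi_l=0$ for $l>i$. By \eqref{budget} and Lemma \ref{lem:block}(ii),
\[
B_{i,k+1}(x)\le\theta^{2i}\big(b-f(\xi_i)-\alpha_k(\xi_i)\big)<0 .
\]
Hence $t_{lj}(x)=0$ for $(l,j)>(i,k)$. By \eqref{vj}, $\TT x-mx$ is a combination of the vectors indexed by $J_{iN+k-1}$. Its coefficients depend only on $\|x\|$ and on the inner products of $x$ with these vectors. By Lemma \ref{lem:block}(i) and (ii), $h(x)$ and $\nabla h(x)$ involve in addition only $u_{ik}$. So Lemma \ref{lem:resist} applies with $n=IN+\lfloor N/2\rfloor$.

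Suppose that the method makes at most $n$ $h$-queries. Then, for some family, its output $\hat x$ is orthogonal to at least $N/2$ of the vectors $u_{I1},\dots,u_{IN}$. Since $R^2\le b\Lambda^2(N+W)\le3N\Lambda^2$,
\[
\|\hat x-\bar x\|^2\ge\tfrac12N\Lambda^2\theta^{2I}\ge\tfrac16\theta^{2I}R^2>\varepsilon^2R^2 .
\]
Therefore more than $(I+\frac12)N\ge(I+2)N/4$ $h$-queries are needed. Finally, $\theta^{I+2}<3\theta\varepsilon<\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:SPlower}
Let $\dim\HH=\infty$ and $\CC=\HH$. There is an absolute constant $c_0>0$ with the following property. A method with accuracy $\varepsilon$ on all problems satisfying Assumptions \ref{ASS} and {\rm(SP)} makes, in the worst case, at least
\[
c_0\Big(\sqrt{\frac L\mu}+\frac{\beta^{2/3}L^{1/3}}{\mu\,\ell^3}\Big)\log\frac1\varepsilon
\]
$h$-queries, whatever its number of $\TT$-queries.
\end{theorem}

\begin{proof}
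By Remark \ref{rem:nesterov}, at least $\frac12\sqrt{L/\mu}\,\log(1/\varepsilon)$ $h$-queries are needed. It remains to prove a bound of order $Q\ell^{-3}\log(1/\varepsilon)$. Put
\[
W=\Big(\frac L\beta\Big)^{2/3},\qquad N=\Big\lfloor\frac{Q}{704\,\ell^2}\Big\rfloor,
\]
and note that $QW=L/\mu$ and $\beta\sqrt W=\mu Q$.

If $N<W$, then $Q<704\,\ell^2(W+1)\le1408\,\ell^2W$. Multiplying by $Q$ gives $Q\le38\,\ell\sqrt{L/\mu}$, and Remark \ref{rem:nesterov} already suffices.

Let $N\ge W$, and take the problems \eqref{hard} with these parameters. Since $2N\le Q\le L/\mu$, \eqref{Lambda} gives $\Lambda\le4\ell$ and
\[
m\ge\frac1{32N\ell^2}\ge\frac{22}Q .
\]
Multiply both $\TT$ and $h$ by $\beta\sqrt W/11$. This changes neither the solution nor the information carried by a query. By Lemma \ref{lem:constants}, the new operator is $\beta$-Lipschitz, and the gradient of the new function has Lipschitz constant at most $\frac5{11}\beta W^{3/2}\le L$. Condition (SP) holds with modulus $\mu Qm/22\ge\mu$. So these problems belong to the class.

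Finally, $\log(1/\theta)=\frac12\log(8/m)\le\ell/2$ and $N\ge Q/(1408\,\ell^2)$. Lemma \ref{lem:chain} now gives at least $Q\log(1/\varepsilon)/(2816\,\ell^3)$ $h$-queries.
\end{proof}

\begin{remark}
For $\beta=L$, Theorem \ref{thm:SPlower} requires order $L/\mu$ gradients of $h$, up to logarithms. For strongly monotone operators, sliding \cite{LO} with restarts needs only order $\sqrt{L/\mu}$ of them for each halving of the error, whatever the value of $\beta$. Under (SP), no bound of order $(L/\mu)^s$ with $s<1$ can hold uniformly in $\beta$.
\end{remark}

\section{Examples}\label{ex}

\noindent The following examples are verified by hand. They illustrate the hypotheses and the size of the gaps between the three complexities.

\begin{example}[fractional programming]
Let $m>0$, and let $\varphi:\HH\to[1,\infty)$ be convex with Lipschitz gradient. Consider the maximization of the ratio
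\[
\varrho(x)=\frac{b-h(x)-\frac m2\|x\|^2}{\varphi(x)},
\]
and suppose that its supremum lies in $(0,1)$. Lemma \ref{lem:ordered} with $M=1$ shows that
\[
\TT x=mx+\max\{\varrho(x),0\}\nabla\varphi(x)
\]
satisfies (SP) with modulus $m/2$. This operator is Lipschitz, because its second term is Lipschitz on bounded sets and vanishes outside a bounded set.

The solution $\bar x$ on $\HH$ maximizes $\varrho$. Indeed, if $\varrho(\bar x)\le0$, then $\bar x$ would maximize the numerator, which is positive somewhere; this is a contradiction. So $\varrho(\bar x)>0$, and $\bar x$ minimizes the convex function $h+\frac m2\|\cdot\|^2+\varrho(\bar x)\varphi-b$, with value $0$. Hence $\varrho\le\varrho(\bar x)$. Here the functions $\Psi_\tau$, $0\le\tau\le1$, form Dinkelbach's parametric family \cite{Dinkelbach}. The hard problems \eqref{hard} are versions of this example with many denominators.
\end{example}

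\begin{example}
Let $\HH=\CC=\RR$, $\TT x=-x$ and $h(x)=2x^2$. Then (SG) holds with $\bar x=0$ and $\mu=1$, and $Gx=3x$ is strongly monotone. However, $F(1,-1)=F(-1,1)=2$, so (SP) fails. The operator $G$ in the proof of Theorem \ref{thm:SGlower} is also affine and $\mu$-strongly monotone. Thus (SG), even together with strong monotonicity of $\TT+\nabla h$, cannot replace (SP) in Theorem \ref{thm:SPupper}.
\end{example}

\begin{example}
Let $\beta/\mu=\kappa$ and $L/\mu=\kappa^s$ with $s\ge1$. Up to powers of $\log\kappa$, the optimal total number of queries in infinite dimension is $\kappa^{E}\log(1/\varepsilon)$, with $E$ as in the table. The first row is known \cite{CLO,Nesterov,Yuan,ZHZ}. The other two follow from Section \ref{main}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|ccccc}
 & E & s=1 & s=2 & s=3 & s=4 & s=6\\ \hline
\text{(SM)} & \max\{1,\ s/2\} & 1 & 1 & 3/2 & 2 & 3\\
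\text{(SP)} & \max\{(s+2)/3,\ s/2\} & 1 & 4/3 & 5/3 & 2 & 3\\
\text{(SG)} & (s+1)/2 & 1 & 3/2 & 2 & 5/2 & 7/2
\end{array}
\]
The three exponents are pairwise different exactly when $1<s<4$.
\end{example}

\section{Conclusion}\label{concl}

\noindent We have determined the deterministic, dimension-free first-order complexity of mixed variational inequalities with a smooth convex term, for $\mu\le\beta\le L$. Under the strong general monotonicity condition, a forward-backward-forward method with a truncated backward step is optimal up to a constant. Under $h$-strong pseudomonotonicity on the whole space, a faster method exists. Its order $\sqrt{L/\mu}+\beta^{2/3}L^{1/3}/\mu$ is optimal up to logarithmic factors.

\noindent Several questions remain. A factor of order at most $\ell^5$ separates Theorems \ref{thm:SPupper} and \ref{thm:SPlower}, and the lower bounds do not cover randomized methods. Also, the auxiliary point in Lemma \ref{lem:key} may leave $\CC$, which is why (SP) is imposed on $\HH$. If $h$-strong pseudomonotonicity is assumed only on a proper subset $\CC$, Theorem \ref{thm:SGupper} still applies, but we do not know whether \eqref{mainrate} can be attained.

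\end{document}
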